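\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{LM}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NT}{\mathit{NT}}
\newcommand{\ANT}{\mathit{ANT}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\while}{\textsf{while}\ }
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Spec}{Spec}

\title{Generating Exact Presburger Termination Preconditions for Affine Integer Loops, Whenever They Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study conditional termination for loops over the integers whose guard is a conjunction of linear inequalities and whose body is one affine assignment with integer coefficients. We give an algorithm that decides whether the set of terminating inputs of such a loop is definable in Presburger arithmetic, and that computes a defining formula when there is one. Nothing is assumed about the dimension, the eigenvalues or the Jordan form of the loop. In the definable case, the non-terminating inputs are exactly the asymptotically non-terminating values that survive a fixed number of iterations, and they are the integer points of one rational polyhedron. In the other case, they are not recognized by a finite automaton in any integer base. For the same loops, we also decide whether the reachability relation is Presburger definable, and compute it when it is.
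\end{abstract}

\section{Introduction}\label{intro}

Many loops that can run forever are used correctly, because their callers never supply a bad input. To verify such a program one needs a description of the inputs on which the loop stops. The description should be exact, and it should be written in a logic that a verifier can decide. For integer programs the standard choice is Presburger arithmetic, the first-order theory of $(\Z,+,<)$.

We consider the loops
\[
\while (Fx\geq b)\ \{x:=Ax+c\},
\]
where the coefficients are integers and $x$ ranges over $\Z^n$. The \emph{termination problem} asks whether every input leads to a finite run. Tiwari~\cite{Tiwari} decided it over the reals and Braverman~\cite{Braverman} over the rationals. The integer case was settled in~\cite{OPW} for diagonalizable matrices, and in general by Hosseini, Ouaknine and Worrell~\cite{HOW}. The \emph{halting problem} concerns one given input. It contains the Positivity Problem for linear recurrences~\cite{OW}, for which, to our knowledge, no general algorithm is known. The \emph{conditional termination problem} asks for a formula describing the terminating inputs. An exact Presburger formula answers both of the other questions for the loop at hand.

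Earlier methods for conditional termination either approximate or restrict the loop. Cook et al.~\cite{Cook} derive sufficient preconditions from candidate ranking functions. Bozga, Iosif and Kone\v{c}n\'y~\cite{BIK} compute the exact Presburger precondition for octagonal relations, and for affine loops whose matrix has finitely many distinct powers. They give under-approximations when all nonzero eigenvalues are roots of unity. Over the reals, Dai and Xia~\cite{DX} compute the exact set for homogeneous loops in two variables, and show that it need not be semi-algebraic in three.

Our starting point is the work of Rebiha, Moura and Matringe~\cite{RMM} on \emph{asymptotically non-terminating} ($\ANT$) values, the inputs whose orbit satisfies the guard from some time on. They describe this set by linear constraints when the spectrum is real, and use its complement as a sufficient precondition. This leaves two questions. For which loops can such an approximation be made exact, and can an algorithm recognize those loops? We answer both for Presburger arithmetic. All results below are for the class of loops displayed above.

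\medskip
\noindent\textbf{Exact conditional termination}:\\
$\bullet$ We decide whether the set of terminating inputs is Presburger definable, and we compute a formula when it is (Theorem~\ref{main}). The algorithm uses no oracle for the Positivity Problem.\\
$\bullet$ We find all obstructions to definability. After a normalization there are two: a certain cone fails to be rational polyhedral, or the loop drifts along one of its facet forms (Theorem~\ref{criterion}).

\medskip
\noindent\textbf{Completeness of $\ANT$ sets}:\\
$\bullet$ Whenever an exact Presburger precondition exists, the non-terminating inputs are obtained by intersecting the $\ANT$ set with a finite unrolling of the guard. The $\ANT$ set is then given by computable linear constraints with algebraic coefficients, even when $A$ has non-real eigenvalues.

\medskip
\noindent\textbf{Exact acceleration}:\\
$\bullet$ We decide whether the reachability relation of the loop is Presburger definable, and we compute it when it is (Theorem~\ref{accel}). The classical finite monoid condition~\cite{Boigelot,FL} is sufficient for this, but it is not necessary when there is a guard.

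\begin{ex}[Motivating Example]\label{ex-motivation}
Consider the program
\[
\while (x+y\geq 0)\ \{x:=2x;\ y:=y-1\}.
\]
It runs forever when $2^kx+y-k\geq0$ for all $k\geq 0$. Over the reals this region has infinitely many edges, so it is not semi-algebraic. Over the integers no finite unrolling is exact, since the input $(0,K)$ stops only after $K+1$ iterations. The $\ANT$ set is $\{x\geq1\}$, and it is not exact either. But the two together are: the non-terminating integer inputs are
\[
x\geq 1\ \wedge\ x+y\geq 0. \tag*{\qed}
\]
\end{ex}

Section~\ref{prelim} fixes notation and lists the known results that we use. Section~\ref{cone} studies the cone of non-terminating directions, and Section~\ref{ant} the $\ANT$ set. Section~\ref{definable} gives the criterion for definability, and Section~\ref{generation} the algorithm. Section~\ref{acceleration} treats reachability relations. Sections~\ref{discus} and~\ref{conclusion} contain a discussion and our conclusions. All proofs are in the Appendix.

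\section{Linear Recurrences and Affine Integer Programs}\label{prelim}

\begin{df}
A \emph{program} $P=P(A,F,b,c)$ is a loop as in Section~\ref{intro}, with $A\in\Z^{n\times n}$, $F\in\Z^{m\times n}$, $b\in\Z^m$ and $c\in\Z^n$. We write $f_1,\dots,f_m$ for the rows of $F$, put $Tx=Ax+c$, and define
\begin{align*}
U_K&=\{x\in\Z^n: FT^kx\geq b \text{ for } 0\leq k<K\},\\
\NT(P)&=\{x\in\Z^n: FT^kx\geq b \text{ for all } k\geq0\},\\
\ANT(P)&=\{x\in\Z^n: FT^kx\geq b \text{ for all large } k\},\\
\Reach(P)&=\{(x,T^kx): k\geq 0,\ x\in U_k\}.
\end{align*}
\end{df}

Strict inequalities are covered, since $fx>\beta$ means $fx\geq\beta+1$. The terminating inputs form the complement of $\NT(P)$, so it suffices to study $\NT(P)$.

A \emph{Presburger set} is a set definable in Presburger arithmetic. These sets are the finite unions of \emph{linear sets} $a+\N p_1+\dots+\N p_t$ \cite{GS}. In particular, a partial function with a Presburger graph is piecewise affine, with finitely many pieces. A subspace or a polyhedron is \emph{rational} if it is defined by finitely many linear constraints with rational coefficients. Cones are convex, and a cone is \emph{pointed} if it contains no line. We compute exactly with algebraic numbers.

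An \emph{exponential polynomial} is a finite sum $u(k)=\sum a_{\lambda,d}\,k^d\lambda^k$, where the $\lambda$ are nonzero complex numbers. Its coefficients, which may be numbers or linear forms, are determined by the sequence. Its \emph{roots} are the $\lambda$ that occur with a nonzero coefficient.

\begin{df}
The \emph{order} of $u\neq0$ is the pair $(\rho,d)$, where $\rho$ is the largest modulus of a root, and $d$ is the largest exponent of $k$ that occurs with a root of modulus $\rho$. The \emph{main coefficient} is $a_{\rho,d}$. A real-valued $u$ is \emph{principal} if $u=0$, or if $\rho$ is its only root of modulus $\rho$ and $a_{\rho,d}>0$.
\end{df}

A principal sequence is nonnegative for all large $k$. We use the following known results.

\begin{thm}\label{known}\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Evertse, van der Poorten and Schlickewei \cite{Evertse,PS}; see the appendix of \cite{FH}.)} Let $u$ be a rational-valued exponential polynomial of order $(\rho,d)$, with $\rho>1$. Suppose that its roots are algebraic integers, and that no quotient of two distinct roots is a root of unity. For each $\varepsilon>0$ we have $|u(k)|\geq\rho^{(1-\varepsilon)k}$ for all large $k$.
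\item[(b)] \textup{(Berstel; see \cite[Ch.~8]{BR}.)} Let $u\neq0$ be an exponential polynomial of order $(\rho,d)$. Suppose that $u(k)=pM^kq$, where the row $p$, the matrix $M$ and the column $q$ are real and nonnegative. Then $\rho$ is a root of $u$, and every root of modulus $\rho$ is $\rho$ times a root of unity.
\item[(c)] \textup{(Khachiyan and Porkolab \cite{KP}.)} It is decidable whether a convex semi-algebraic set contains an integer point. By disjunctive normal form, the same holds for Boolean combinations of linear inequalities with real algebraic coefficients.
\item[(d)] \textup{(Leroux \cite{Leroux}.)} If a subset of $\Z^n$ is recognized by a finite automaton reading digits in an integer base, then its closed convex hull is a rational polyhedron.
\end{enumerate}
\end{thm}

We also use Dickson's lemma: every subset of $\N^r$ has finitely many minimal elements for the componentwise order.

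Convexity makes several notions of definability coincide for $\NT(P)$.

\begin{LM}\label{hull}
The following are equivalent: $\NT(P)$ is a Presburger set; it is recognized by a finite automaton in some integer base; its closed convex hull $\Pi$ is a rational polyhedron. In that case $\NT(P)=\Pi\cap\Z^n$.
\end{LM}

\begin{df}
A program is \emph{reduced} if $\det A\neq0$ and no quotient of two distinct elements of $\Spec(A)\cup\{1\}$ is a root of unity.
\end{df}

\begin{LM}\label{reduction}
From $P$ one can compute a program $P_1$ whose matrix has nonzero determinant, a reduced program $P_2$, and an integer $p\geq1$, with the following properties.
\begin{enumerate}
\item $\Reach(P)$ is Presburger if and only if $\Reach(P_1)$ is. A formula for the latter yields one for the former.
\item $\NT(P)$ is Presburger if and only if $\NT(P_2)$ is. A system of inequalities for the latter yields one for the former.
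\item If $\NT(P_2)=\ANT(P_2)\cap U_K(P_2)$, then $\NT(P)=\ANT(P)\cap U_{n+pK}(P)$.
\end{enumerate}
\end{LM}

\emph{In Sections~\ref{cone}, \ref{ant} and~\ref{definable} the program is reduced.}

\section{The Cone of Non-Terminating Directions}\label{cone}

For an invertible linear map $B$ of a finite-dimensional real space, and a finite set $G$ of linear forms, put
\[
N(B,G)=\{v: gB^kv\geq0 \text{ for all } g\in G,\ k\geq0\}.
\]

\begin{df}
Let $N=N(A,\{f_1,\dots,f_m\})$. We denote by $V$ the real span of $N\cap\Q^n$. The \emph{cone of non-terminating directions} is $R=N\cap V$.
\end{df}

The space $V$ is rational, $AV=V$, and $AR\subseteq R$. The cone $R$ has nonempty interior in $V$, so its rational points are dense in it. Its role comes from the identity
\begin{equation}\label{mono}
f_jT^k(x+v)=f_jT^kx+f_jA^kv .
\end{equation}
Adding a vector of $R$ to an input preserves every guard inequality that held, at every time.

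\subsection{Spans and limit forms}

Membership in $N(B,G)$ is a positivity question. The span of this cone can nevertheless be computed.

\begin{LM}\label{span}
Let $B$ and $G$ have real algebraic coefficients, and let $S=\spn N(B,G)$.
\begin{enumerate}
\item We have $BS=S$, and a basis of $S$ can be computed.
\item Let $g\in G$ be nonzero on $S$. Let $(\rho,d)$ be the order of the form-valued sequence $gB^k|_S$, and $\ell_g$ its main coefficient. Then $\ell_g$ is a nonzero real form on $S$, it is nonnegative on $N(B,G)$, and $\ell_gB=\rho\,\ell_g$.
\end{enumerate}
\end{LM}

We call $\ell_g$ the \emph{limit form} of $g$. If $g$ vanishes on $S$, we put $\ell_g=0$.

\begin{prop}\label{computeV}
A rational basis of $V$ can be computed.
\end{prop}

We write $\ell_j$ for the limit form of $f_j|_V$, taken for $B=A|_V$ and $G=\{f_1|_V,\dots,f_m|_V\}$. When $f_j|_V\neq 0$, the corresponding order is $(\rho_j,d_j)$.

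\subsection{Deciding whether the cone is polyhedral}

\begin{df}
A finite set $G$ of forms on $V$ is \emph{self-supporting} if every $g\in G$ is a nonnegative linear combination of forms $g'A^{-l}$, with $g'\in G$ and $l\geq1$.
\end{df}

This holds exactly when the cone generated by all $gA^k$, for $g\in G$ and $k\geq0$, is finitely generated. Indeed, each condition says that for some $K$, every $gA^K$ lies in the cone generated by the $g'A^k$ with $0\leq k<K$.

The next test avoids the search for $K$ by running the loop backwards. For $J\subseteq G$, let
\[
E_J=V\Big/\bigcap_{g\in J,\,k\geq0}\Ker(gA^k).
\]
The forms in $J$ and the invertible map $A$ descend to $E_J$. Apply Lemma~\ref{span} on $E_J$ to $A^{-1}$ and $J$. It gives the space $S_J=\spn N(A^{-1},J)$ and limit forms $\ell^-_g$. Put
\[
L_J=\{v\in S_J:\ \ell_g^-(v)\geq0\text{ for all }g\in J\}.
\]
This is a computable polyhedral cone.

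\begin{thm}\label{support}
Let $G$ be a finite set of forms on $V$ with real algebraic coefficients. Then $G$ is self-supporting if and only if each $g\in G$ belongs to a subset $J\subseteq G$ such that $g>0$ on $L_J\setminus\{0\}$. In particular, this property is decidable.
\end{thm}

When $R$ is polyhedral, non-real eigenvalues cannot dominate a guard along $R$.

\begin{LM}\label{principal}
Suppose that $R$ is polyhedral.
\begin{enumerate}
\item If $v\in V$ and $A^{k_0}v\in R$ for some $k_0\geq0$, then every sequence $f_jA^kv$ is principal.
\item If $f_j|_V\neq0$, then $f_jA^k|_V/(k^{d_j}\rho_j^k)$ converges to $\ell_j$.
\item The cone $R^*$ of forms on $V$ that are nonnegative on $R$ is generated by the forms $f_jA^k|_V$ and $\ell_j$.
\end{enumerate}
\end{LM}

In this case $R^*$ is pointed and polyhedral. We choose one generator on each of its extreme rays, and call these generators the \emph{facet forms}.

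\begin{thm}\label{polyhedral}
It is decidable whether $R$ is a rational polyhedral cone. If it is, its facet forms can be computed, and each is a positive multiple of some $f_jA^k|_V$ or of some $\ell_j$.
\end{thm}

\section{The ANT Set over the Integers}\label{ant}

Write $\R^n=E^1\oplus E^{\e}$, where $E^1$ is the generalized eigenspace of $A$ for $1$, and $E^{\e}$ is its $A$-stable complement. Both spaces are rational. Let $v^{\e}$ be the component of $v$ in $E^{\e}$. There is a unique $z\in E^{\e}$ with $Az+c^{\e}=z$, and it is rational. Put $\pi(x)=x^{\e}-z$. Then $\pi(Tx)=A\pi(x)$, and since $A$ is unipotent on $E^1$,
\begin{equation}\label{split}
f_jT^kx-b_j=f_jA^k\pi(x)+q_j(x;k).
\end{equation}
Here $q_j(x;k)$ is a polynomial in $k$ whose coefficients are computable rational affine functions of $x$. For integer inputs, the first term of (\ref{split}) decides the eventual sign unless it vanishes identically.

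\begin{LM}\label{growth}
Let $v\in E^{\e}$ be rational. Either $f_jA^kv=0$ for all $k$, or there is $\gamma>1$ such that $|f_jA^kv|\geq\gamma^k$ for all large $k$.
\end{LM}

\begin{df}
A \emph{slice} is a coset of $V$ that meets $\NT(P)$.
\end{df}

\begin{thm}\label{slices}
There are finitely many slices, and one can compute a list with one integer point from each. The slices cover $\ANT(P)$, and $T$ maps each slice onto itself.
\end{thm}

When $R$ is polyhedral, the lexicographic description of $\ANT$ sets given in~\cite{RMM} for real spectra holds for an arbitrary spectrum.

\begin{prop}\label{explicit}
Suppose that $R$ is polyhedral. An input $x\in\Z^n$ is in $\ANT(P)$ if and only if every sequence $f_jT^kx-b_j$ is principal. Hence $\ANT(P)$ is the set of integer solutions of a computable Boolean combination of linear inequalities with real algebraic coefficients.
\end{prop}

\section{A Criterion for Presburger Definability}\label{definable}

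By Theorem~\ref{slices}, the displacement $Tx-x$ lies in $V$ whenever $x$ lies on a slice. If a form $h$ on $V$ satisfies $hA=h$, then $h(Tx-x)$ depends only on the slice.

\begin{df}
Suppose that $R$ is polyhedral. A facet form $h$ \emph{drifts} if\\
1) $hA=h$;\\
2) $h$ is not a positive multiple of any $f_j|_V$;\\
3) $h(Tx-x)\neq0$ on some slice.
\end{df}

The following theorem is the center of this article.

\begin{thm}\label{criterion}
Let $P$ be reduced, with $\NT(P)\neq\emptyset$. Then $\NT(P)$ is a Presburger set if and only if $R$ is a rational polyhedral cone and no facet form drifts. In that case there is a $K$ such that
\[
\NT(P)=\ANT(P)\cap U_K .
\]
\end{thm}

The idea is as follows. Without drift, the facet forms are bounded below on the $\ANT$ values of a slice that survive the first few iterations. They can be scaled to take integer values. Dickson's lemma then puts all these inputs above finitely many of them, in the order defined by $R$. Each of those violates the guard only finitely often, and (\ref{mono}) gives a bound $K$ that works for all. This step fails over the reals, as Example~\ref{ex-motivation} shows.

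\section{Automatic Generation of Exact Preconditions}\label{generation}

The algorithm has six steps.

\medskip
\noindent\textbf{Step 1.} Replace $P$ by the reduced program $P_2$ of Lemma~\ref{reduction}.

\noindent\textbf{Step 2.} Compute $V$ and the slices. If there is no slice, return the empty set and $K=0$.

\noindent\textbf{Step 3.} If $R$ is not a rational polyhedral cone, return ``not definable''.

\noindent\textbf{Step 4.} If some facet form drifts, return ``not definable''.

\noindent\textbf{Step 5.} Find the least $K\geq1$ with $\ANT(P)\cap U_K=\ANT(P)\cap U_{K+1}$.

\noindent\textbf{Step 6.} Enumerate finite systems of integer linear inequalities until one has $\ANT(P)\cap U_K$ as its set of integer solutions. Transfer this system and $K$ to the original program, and return them.

\begin{thm}\label{main}
For every program $P(A,F,b,c)$, the algorithm halts and decides whether the set of terminating inputs is Presburger definable. If it is, the algorithm returns an integer $K$ and a finite integer system $F'x\geq b'$ such that
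\[
\NT(P)=\ANT(P)\cap U_K=\{x\in\Z^n:F'x\geq b'\}.
\]
If it is not, then it is not recognized by a finite automaton in any integer base.
\end{thm}

\begin{ex}
In Example~\ref{ex-motivation} we have $V=\R^2$ and $R=\{x\geq0,\ x+y\geq0\}$. The facet form $x+y$ is the guard. The facet form $x$ is its limit form, with eigenvalue $2$. Neither drifts, and Step~5 stops at $K=1$.\qed
\end{ex}

\begin{ex}
The next three loops have no exact Presburger precondition. In each of them $V$ is the whole space.

\noindent$\bullet$ $\while(x>0)\ \{x:=x+y;\ y:=y+z\}$ is a benchmark in \cite{Cook,BIK,RMM}. Every form $x+ky+\binom k2z$ spans an extreme ray of the dual cone, so $R$ is not polyhedral.

\noindent$\bullet$ $\while(x\geq0)\ \{(x,y):=(y,3y-x)\}$ has $R=\{x\geq0,\ 2y\geq(3-\sqrt5)x\}$. This cone is polyhedral but not rational. It is also the set of non-terminating real inputs.

\noindent$\bullet$ $\while(x\geq0)\ \{x:=x+y;\ y:=y+1\}$ has the rational cone $R=\{x\geq0,\ y\geq0\}$, but the facet form $y$ drifts. If we add $y\geq-5$ to the guard, then $y$ no longer drifts, and the precondition becomes definable.\qed
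\end{ex}

\section{Deciding Exact Acceleration}\label{acceleration}

A Presburger formula for $\Reach(P)$ lets a verifier replace the loop by a single transition. By Lemma~\ref{reduction} we may assume $\det A\neq0$. We do not assume here that $P$ is reduced.

Long finite runs now matter as much as infinite ones, so $V$ is replaced by a space that contains it. Put
\[
N_K=\{v\in\R^n:FA^kv\geq0\text{ for }0\leq k<K\},\qquad W=\bigcap_K\spn N_K .
\]
For all large $K$ we have $W=\spn N_K$, so $W$ is rational. From $AN_{K+1}\subseteq N_K$ we get $AW=W$. A coset of $W$ is \emph{live} if it meets $U_K$ for every $K$.

\begin{LM}\label{live}
Suppose that $\det A\neq 0$. There are finitely many live cosets, and $T$ permutes them. One can compute $W$, the live cosets, and a $K$ such that $U_K$ lies in their union.
\end{LM}

\begin{thm}\label{accel}
If $\det A\neq0$, then $\Reach(P)$ is a Presburger set if and only if there is no live coset or $A|_W$ has finite order. For every program it is therefore decidable whether $\Reach(P)$ is a Presburger set, and a formula can be computed when it is.
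\end{thm}

\begin{ex}
The matrix of $\while(x\geq0\wedge y\geq0)\ \{x:=-2x;\ y:=y-1\}$ has infinitely many powers. But it is the identity on $W=\{x=0\}$, so the reachability relation is Presburger. In Example~\ref{ex-motivation} we have $W=\R^2$. That loop has a Presburger termination precondition, but its reachability relation is not Presburger.\qed
\end{ex}

\section{Discussion}\label{discus}

The closest work on \emph{conditional termination} is~\cite{BIK}. For affine loops it gives a sufficient condition for definability, which excludes every eigenvalue of modulus greater than one. Theorem~\ref{main} replaces it, for conjunctive guards, by a decidable condition that is necessary and sufficient. It also contains the decidability of termination over $\Z$~\cite{HOW}, since a loop terminates exactly when the algorithm returns an empty set. For the same reason it cannot extend to nondeterministic linear-constraint loops, whose termination over $\Z$ was recently shown to be undecidable~\cite{ZZG}.

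For \emph{acceleration}, Boigelot~\cite{Boigelot} characterizes the unguarded affine maps whose iteration preserves Presburger sets, and obtains a sufficient condition for guarded ones. Finkel and Leroux~\cite{FL} accelerate finite monoid maps under Presburger guards. Theorem~\ref{accel} shows that, for conjunctive guards, the finite monoid condition becomes necessary once it is imposed on $W$ alone. The only exceptions are loops of constant runtime, a property studied in~\cite{FGGL}.

Several ingredients have earlier sources. The projection onto positive eigenvalues in Lemma~\ref{span} comes from \cite{Tiwari,RMM}, and the descent to a rational subspace in Proposition~\ref{computeV} is Braverman's~\cite{Braverman}. Theorem~\ref{known}(c) was applied to loop termination in \cite{OPW,HOW}. Farina and Benvenuti~\cite{FB} give spectral conditions for the cone generated by a single orbit to be polyhedral. In Theorem~\ref{support}, the argument that the intersection of the images of a polyhedral cone is polyhedral goes back to Pullman~\cite{Pullman}. The elimination of eigenvectors in Lemma~\ref{live} is close to Genaim's treatment of multiphase ranking functions~\cite{Genaim}.

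We prove no complexity bound, and we have not implemented the algorithms. Theorem~\ref{known}(a) is ineffective, but the algorithm never needs the threshold in it. The bound $K$ is found by a search that is proved to stop. Disjunctive guards are outside our results.

\section{Conclusion}\label{conclusion}

For affine integer loops with conjunctive guards, one can decide whether an exact Presburger termination precondition exists, and generate it when it does. In every such case the $\ANT$ set and a finite unrolling together give the exact answer. Presburger definability of the reachability relation is decidable as well. The complexity of these problems, and the size of the smallest exact precondition, are left open.

\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{prelim}}

\begin{proof}\textbf{[Lemma \ref{hull}]}
It is classical that Presburger sets are recognized by finite automata in every base. Theorem~\ref{known}(d) gives the next implication. Each constraint $f_jT^kx\geq b_j$ is closed and convex, and holds on $\NT(P)$, so it holds on $\Pi$. Thus $\NT(P)=\Pi\cap\Z^n$. If $\Pi$ is a rational polyhedron, this is a Presburger set.
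\end{proof}

\begin{proof}\textbf{[Lemma \ref{reduction}]}
Let $E=T^n(\R^n)$. Since $A^n$ and $A^{n+1}$ have the same rank, $T$ maps the rational affine space $E$ bijectively onto itself. The set $E\cap\Z^n$ contains $T^n(\Z^n)$, is stable under $T$, and is a translate of a lattice of rank $\dim E$. Choose affine coordinates that identify it with $\Z^{\dim E}$. Let $P_1$ be the restriction of $P$ in these coordinates. Its matrix has nonzero determinant.

We have $\NT(P_1)=\NT(P)\cap E$ and $\Reach(P_1)=\Reach(P)\cap E^2$. In the other direction, taking preimages in $\Z^n$,
\[
\NT(P)=U_n\cap T^{-n}(\NT(P_1)),\qquad \ANT(P)=T^{-n}(\ANT(P_1)).
\]
Also, $(x,y)\in\Reach(P)$ if and only if either $x\in U_k$ and $y=T^kx$ for some $k<n$, or $x\in U_n$ and $(T^nx,y)\in\Reach(P_1)$.

Let $A_1$ be the matrix of $P_1$. Let $p$ be a common multiple of the orders of those quotients of elements of $\Spec(A_1)\cup\{1\}$ that are roots of unity. Let $P_2$ have body $T^p$ on $E$, and guard $\bigwedge_{i<p}FT^ix\geq b$. If $(\lambda/\mu)^p$ is a root of unity, so is $\lambda/\mu$, and then $\lambda^p=\mu^p$. Hence $P_2$ is reduced. It has the same $\NT$ and $\ANT$ sets as $P_1$, and $U_K(P_2)=U_{pK}(P_1)$. All three claims follow from these identities.
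\end{proof}

\subsection{Proofs of Section \ref{cone}}

\begin{proof}\textbf{[Lemma \ref{span}]}
We start with a standard observation. Let $u\neq0$ have order $(\rho,d)$ and be nonnegative for all large $k$. Then
\[
\frac{u(k)}{k^d\rho^k}=\sum_{|\zeta|=1}a_{\rho\zeta,d}\,\zeta^k+o(1).
\]
The Ces\`aro means of $\zeta^{-k}u(k)/(k^d\rho^k)$ tend to $a_{\rho\zeta,d}$. Nonnegativity gives $|a_{\rho\zeta,d}|\leq a_{\rho,d}$ for every $\zeta$. One of these coefficients is nonzero, so the main coefficient is positive.

(1) The cone $N(B,G)$ is stable under $B$, and $B$ is invertible, so $BS=S$. Let $D$ be the set of vectors $v$ such that, for each $g\in G$, the sequence $gB^kv$ is zero or satisfies
\[
a_{\rho,d}>\sum_{|\lambda|=\rho,\ \lambda\neq\rho}|a_{\lambda,d}|,
\]
where $(\rho,d)$ is its order. The coefficients are computable linear functions of $v$, so $D$ is a computable semi-algebraic set. Using the decidability of the theory of the reals, we can pick algebraic points of $D$ one at a time until they span $\spn D$. It remains to show that $\spn D=S$.

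If $v\in D$, then $B^kv\in N(B,G)$ for large $k$, so $v\in S$. Conversely, let $v\in N(B,G)$. Let $v^+$ be its component in the sum of the generalized eigenspaces with positive eigenvalues. The sequence $gB^kv^+$ consists of the terms of $gB^kv$ with positive roots. If $gB^kv$ is not zero, these terms include the main one, whose coefficient is positive by the observation. Hence $v^+\in D$, and $v+sv^+\in D$ for large $s$. So $v\in\spn D$.

(2) The cone $N(B,G)$ has nonempty interior in $S$. So the vectors $v$ at which no nonzero coefficient of $gB^k|_S$ vanishes are dense in this cone. For such $v$, the sequence $gB^kv$ has order $(\rho,d)$, and the observation gives $\ell_g(v)>0$. Thus $\ell_g$ is real, nonzero, and nonnegative on the cone. Comparing the coefficients of $k^d\rho^k$ in $gB^{k+1}=(gB^k)B$ gives $\rho\,\ell_g=\ell_gB$.
\end{proof}

\begin{proof}\textbf{[Proposition \ref{computeV}]}
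Put $V_0=\R^n$, and let $V_{i+1}$ be the real span of the rational points of $\spn(N\cap V_i)$. Each $V_i$ is rational, is stable under $A$, and contains $N\cap\Q^n$. Lemma~\ref{span}, applied on $V_i$, computes $\spn(N\cap V_i)$. Its rational points are found by expanding its equations in a $\Q$-basis of a number field. The sequence decreases, so $V_{i+1}=V_i$ for some $i\leq n$. Then the cone $N\cap V_i$ has nonempty interior in the rational space $V_i$. Its rational points therefore span $V_i$, and $V_i=V$.
\end{proof}

\begin{proof}\textbf{[Theorem \ref{support}]}
\emph{Sufficiency.} Let $g\in J$ be positive on $L_J\setminus\{0\}$. Suppose that $g$ is not in the cone generated by the $fA^{-l}$, with $f\in J$ and $l\geq1$. Separating $g$ from this cone in the dual of $E_J$ gives a nonzero $v\in E_J$ with $g(v)\leq0$ and $fA^{-l}v\geq0$ for all such $f$ and $l$. Then $A^{-1}v\in N(A^{-1},J)\subseteq L_J$. By Lemma~\ref{span} we have $AL_J=L_J$, so $v\in L_J$. This is a contradiction.

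\emph{Necessity.} Let $G$ be self-supporting and $g\in G$. Choose a minimal self-supporting subset $J$ containing $g$. In $E_J$, put
\[
\Gamma=\{v: fA^kv\geq0\text{ for all }f\in J,\ k\in\Z\}.
\]
Each $fA^k$ is a nonnegative combination of forms $f'A^{k'}$ with $f'\in J$ and $k'<k$. By induction on $k$,
\begin{equation}\label{back}
\text{if $fA^{-l}v\geq0$ for all $f\in J$ and all large $l$, then $v\in\Gamma$.}
\end{equation}
In particular $N(A^{-1},J)=\Gamma$ and $S_J=\spn\Gamma$. If $\Gamma=\{0\}$, then $L_J=\{0\}$ and we are done. Assume $\Gamma\neq\{0\}$.

We first show that $\Gamma$ is generated by eigenvectors. The cone $Q=N(A,J)$ is polyhedral because $J$ is self-supporting, and pointed by the definition of $E_J$. We have $AQ\subseteq Q$ and $\Gamma=\bigcap_{l\geq0}A^lQ$. Take a form $\varphi$ that is positive on $Q\setminus\{0\}$. The sections $A^lQ\cap\{\varphi=1\}$ are decreasing polytopes, all with the same number of vertices. Along a subsequence all the vertices converge, and the intersection of the polytopes is the convex hull of the limits. So $\Gamma$ is a pointed polyhedral cone.

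Since $A\Gamma=\Gamma$, the map $A$ permutes the extreme rays. A generator $v$ of such a ray thus satisfies $A^qv=\mu v$ for some $q\geq1$ and $\mu>0$. The minimal polynomial of $A$ on $v$ divides $t^q-\mu$. Its roots are therefore simple, and their quotients are roots of unity. As $P$ is reduced, it has only one root. Hence $Av=\lambda v$, and $\lambda>0$ because $\Gamma$ is pointed.

Next, $g(v)>0$ for each such $v$. Otherwise $J'=\{f\in J:f(v)=0\}$ contains $g$. It is a proper subset of $J$, since $v$ is a nonzero eigenvector in $E_J$. Write $f\in J'$ as $\sum_i c_i\,g_iA^{-l_i}$, with $c_i>0$, $g_i\in J$ and $l_i\geq1$. Evaluation at $v$ gives $0=\sum_ic_i\lambda^{-l_i}g_i(v)$, and all the terms are nonnegative. So every $g_i$ is in $J'$. Thus $J'$ is self-supporting, against the minimality of $J$. It follows that $g>0$ on $\Gamma\setminus\{0\}$.

Finally we show that $L_J\subseteq\Gamma$. The space $S_J$ has a basis of eigenvectors with positive eigenvalues. So for each $f\in J$ that is nonzero on $S_J$, there is $\rho>0$ with $\rho^{-l}fA^{-l}|_{S_J}\to\ell_f^-$. Let $w$ be an interior point of $\Gamma$ in $S_J$. Then $\ell_f^-(w)>0$ for all these $f$. If $v\in L_J$ and $\varepsilon>0$, then $v+\varepsilon w$ satisfies the hypothesis of (\ref{back}), and so lies in $\Gamma$. As $\Gamma$ is closed, $v\in\Gamma$.

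The criterion involves finitely many subsets $J$ and computable polyhedral cones, so it is decidable.
\end{proof}

\begin{proof}\textbf{[Lemma \ref{principal}]}
(1) Let the rows of $H$ be finitely many generators of $R^*$. Since $AR\subseteq R$, we have $HA=MH$ on $V$ for some $M\geq0$. Also $f_j|_V=pH$ for some $p\geq0$. For $v\in R$ this gives $f_jA^kv=pM^k(Hv)$, with $Hv\geq0$. Suppose that this sequence is nonzero, of order $(\rho,d)$. By Theorem~\ref{known}(b), and since $P$ is reduced, $\rho$ is its only root of modulus $\rho$. The sequence is nonnegative, so it is principal. A shift of the index preserves this property.

(2) Take $v\in R$ at which no nonzero coefficient of $f_jA^k|_V$ vanishes. By (1), the only root of $f_jA^k|_V$ of modulus $\rho_j$ is $\rho_j$. The convergence follows.

(3) For the $j$ with $f_j|_V\neq0$, take the forms $f_jA^k|_V/((k+1)^{d_j}\rho_j^k)$ and $\ell_j$. By (2) they form a compact set. They are all positive at an interior point of $R$, so the cone they generate is closed. Its dual is $R$, and hence it equals $R^*$.
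\end{proof}

\begin{proof}\textbf{[Theorem \ref{polyhedral}]}
Let $G$ consist of the forms $f_j|_V$ and $\ell_j$, and let $C$ be the cone generated by all $gA^k$, with $g\in G$ and $k\geq0$. By Lemma~\ref{span}, $C$ is generated by the $f_jA^k|_V$ and the $\ell_j$, and its dual is $R$. If $G$ is self-supporting, then $C$ is finitely generated and $R$ is polyhedral. Conversely, if $R$ is polyhedral, then $C=R^*$ by Lemma~\ref{principal}, so $C$ is finitely generated and $G$ is self-supporting. Theorem~\ref{support} decides which case holds.

In the polyhedral case, increase $K$ until each $gA^K$ lies in the cone generated by the $g'A^k$ with $k<K$. These forms then generate $R^*$. Removing the redundant ones leaves the facet forms, which have the stated shape. The cone $R$ is rational exactly when each facet form is proportional to a rational form on $V$, and this can be tested.
\end{proof}

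\subsection{Proofs of Section \ref{ant}}

\begin{proof}\textbf{[Lemma \ref{growth}]}
Suppose that the sequence is not zero. It is rational-valued, so its set of roots is closed under Galois conjugation. These roots are eigenvalues of $A$ other than $1$. They are nonzero algebraic integers, and none is a root of unity because $P$ is reduced. By Kronecker's theorem, one of them has modulus greater than $1$. Now apply Theorem~\ref{known}(a).
\end{proof}

We record a consequence. If $x\in\ANT(P)$, then (\ref{split}) and Lemma~\ref{growth} show that every $f_jA^k\pi(x)$ is nonnegative for large $k$. So $A^{k_0}\pi(x)\in N\cap\Q^n$ for some $k_0$. Since $AV=V$,
\begin{equation}\label{antpi}
x\in\ANT(P)\ \Longrightarrow\ \pi(x)\in V\text{ and }A^{k_0}\pi(x)\in R\text{ for some }k_0\geq0 .
\end{equation}

\begin{proof}\textbf{[Theorem \ref{slices}]}
The space $V\cap E^{\e}$ is rational and stable under $A$. Let $I$ be the set of $j$ such that $f_j$ vanishes on it. Put
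\[
Y=\{x\in\Z^n:\ \pi(x)\in V,\text{ and } q_j(x;k)\geq0\text{ for all }j\in I\text{ and all large }k\}.
\]
The eventual sign of a polynomial is that of its leading coefficient, so $Y$ is a computable Presburger set. If $\pi(x)\in V$ and $j\in I$, the first term of (\ref{split}) vanishes. Together with (\ref{antpi}), this gives $\ANT(P)\subseteq Y$.

\emph{Claim 1. Let $w$ be an integer point in the interior of $R$ in $V$. If $x\in Y$, then $x+sw\in\ANT(P)$ for all large integers $s$.}

For large $s$, the vector $v=\pi(x)+sw$ is in the interior of $R$. By (\ref{mono}) and (\ref{split}),
\[
f_jT^k(x+sw)-b_j=f_jA^kv+q_j(x;k).
\]
If $j\in I$, both terms are nonnegative for large $k$. If $j\notin I$, choose a rational $y\in V\cap E^{\e}$ with $f_jy\neq0$, and $\varepsilon>0$ with $v\pm\varepsilon y\in R$. Then $f_jA^kv\geq\varepsilon|f_jA^ky|$. By Lemma~\ref{growth}, this exceeds $|q_j(x;k)|$ for large $k$.

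\emph{Claim 2. Let $v\in\Z^n$. If $v^{\e}\in V$, and $f_jA^kv\geq0$ for all $j\in I$ and all large $k$, then $v\in V$.}

Apply Claim 1 to the program $P(A,F,0,0)$, which has the same $V$, $R$ and $I$. It gives $A^k(v+sw)\in N\cap\Q^n$ for some $k$ and $s$. Hence $v\in V$.

\emph{Each coset of $V$ that meets $Y$ is fixed by $T$.} Let $x\in Y$ and $\Delta=Tx-x$. Then $\Delta^{\e}=A\pi(x)-\pi(x)\in V$. For $j\in I$,
\begin{equation}\label{diff}
f_jA^k\Delta=q_j(x;k+1)-q_j(x;k).
\end{equation}
An eventually nonnegative polynomial is eventually nondecreasing, so (\ref{diff}) is nonnegative for large $k$. Claim 2 gives $\Delta\in V$, and so $T(x+V)=x+V$.

By Claim 1 such a coset contains an $\ANT$ value. It contains the whole orbit of that value, and hence a point of $\NT(P)$. Since $\NT(P)\subseteq\ANT(P)\subseteq Y$, the slices are exactly the cosets that meet $Y$, and they cover $\ANT(P)$.

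\emph{There are finitely many slices.} Write $Y$ as a finite union of linear sets. It is enough to show that $p\in V$ whenever $x+\N p\subseteq Y$. We have $p^{\e}=\pi(x+p)-\pi(x)\in V$. Fix $j\in I$, and put $q(k)=q_j(x;k)$ and $r(k)=f_jA^kp$. Both are polynomials, and $q+tr$ is eventually nonnegative for every $t\in\N$.

If $r$ is eventually negative, this forces $\deg r<\deg q$. The polynomial (\ref{diff}) then has a positive leading coefficient and degree at least $\deg r$. Otherwise both $r$ and (\ref{diff}) are eventually nonnegative. So for a large integer $s$, the sequence $f_jA^k(p+s\Delta)$ is eventually nonnegative for every $j\in I$. Claim 2 gives $p+s\Delta\in V$, and hence $p\in V$.

To list the slices, pick points of $Y$ outside the cosets already found until there are none. Each test is a Presburger sentence.
\end{proof}

\begin{proof}\textbf{[Proposition \ref{explicit}]}
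If all the sequences are principal, then $x\in\ANT(P)$. Conversely, let $x\in\ANT(P)$. By (\ref{antpi}) and Lemma~\ref{principal}, the sequence $f_jA^k\pi(x)$ is principal. If it is nonzero, its largest root exceeds $1$ by Lemma~\ref{growth}, and adding the polynomial $q_j(x;k)$ leaves it principal. If it is zero, then $f_jT^kx-b_j$ is an eventually nonnegative polynomial, which is principal.

The coefficients $a_{\lambda,i}$ of $f_jT^kx-b_j$ are computable affine functions of $x$ with algebraic coefficients. The sequence is principal when they all vanish, or when for some $\rho>0$ in $\Spec(A)\cup\{1\}$ and some $d\leq n$,
\[
a_{\rho,d}>0,\qquad a_{\rho,i}=0\ \ (i>d),\qquad a_{\lambda,i}=0\ \ (|\lambda|\geq\rho,\ \lambda\neq\rho,\ i\geq 0).
\]
Taking real and imaginary parts gives the required formula.
\end{proof}

\subsection{Proofs of Section \ref{definable}}

\begin{proof}\textbf{[Theorem \ref{criterion}]}
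\emph{Necessity.} Suppose that $\NT(P)$ is Presburger. By Lemma~\ref{hull}, its closed convex hull $\Pi$ is a nonempty rational polyhedron. All constraints $f_jT^kx\geq b_j$ hold on $\Pi$. By (\ref{mono}), the recession cone of $\Pi$ lies in $N$. It is generated by rational vectors, so it lies in $R$. Conversely, if $v\in R\cap\Z^n$ and $x\in\NT(P)$, then $x+\N v\subseteq\Pi$, so $v$ is a recession direction. The rational points of $R$ are dense in $R$. Hence $R$ is the recession cone of $\Pi$, and it is rational polyhedral.

Suppose that a facet form $h$ drifts on the slice $x+V$, where $x\in\NT(P)$. Put $\delta=h(Tx-x)\neq0$, and $H(y)=h(y-x)$ for $y\in x+V$. Since $hA=h$, we have $H(Ty)=H(y)+\delta$. The polyhedron $\Pi$ is the sum of a polytope and $R$, so $H$ is bounded below on $\NT(P)\cap(x+V)$. The orbit of $x$ then shows that $\delta>0$. We will construct non-terminating inputs on which $H$ is arbitrarily negative.

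Let $w$ be an integer point in the relative interior of the facet $R\cap\Ker h$. The forms in $R^*$ that vanish at $w$ are the nonnegative multiples of $h$. No $f_jA^k|_V$ is a positive multiple of $h$, since $f_j|_V$ would then be a positive multiple of $hA^{-k}=h$. So each $f_jA^k$ either vanishes on $V$ or is positive at $w$.

The cone $R$ contains balls of $V$ of every radius, and the integer points of $x+V$ form a translate of a full lattice of $V$. Hence there is a constant $\beta$ with the following property: for every $y\in x+V$, the set $y+R$ contains an integer point $y'$ with $\|y'-y\|\leq\beta$. Apply this to $y=T^{-L}x$, for $L\geq1$. This point lies in $x+V$ by Theorem~\ref{slices}.

We claim that $y'+sw\in\NT(P)$ for large integers $s$. The constraints with $k\geq L$ hold at $y$, and hence at $y'+sw$ by (\ref{mono}). Consider one of the finitely many constraints with $k<L$. If $f_jA^k$ vanishes on $V$, the constraint holds on the whole slice because it holds at $x$. Otherwise $f_jA^kw>0$, and it holds for large $s$. This proves the claim. But
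\[
H(y'+sw)=H(y')\leq-L\delta+\beta\|h\|,
\]
which tends to $-\infty$ with $L$. This contradicts the lower bound on $H$.

\emph{Sufficiency.} Suppose that $R$ is rational polyhedral and that no facet form drifts. Scale the facet forms $h_1,\dots,h_r$ so that they take integer values on $V\cap\Z^n$. Fix a slice $x_0+V$, with $x_0\in\Z^n$, and put $H_i(y)=h_i(y-x_0)$. We show that, for some $K_0$, each $H_i$ is bounded below on
\[
Z=\ANT(P)\cap U_{K_0}\cap(x_0+V).
\]

If $h_i$ is a positive multiple of some $f_jA^k|_V$, take $K_0>k$. The constraint $f_jT^ky\geq b_j$ then gives the bound. Otherwise, by Theorem~\ref{polyhedral}, $h_i$ is a positive multiple of some $\ell_j$. Write $(\rho,d)=(\rho_j,d_j)$. The rational form $h_i$ satisfies $h_iA=\rho h_i$, so $\rho$ is rational. It is also a positive algebraic integer, so $\rho\geq1$. With $\Delta=Tx_0-x_0\in V$, we have
\[
f_jT^kx_0=f_jx_0+\sum_{l<k}f_jA^l\Delta .
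\]

We claim that this is $O(k^d\rho^k)$. If $\rho>1$, this follows by summing the bound $f_jA^l\Delta=O((l+1)^d\rho^l)$. Suppose that $\rho=1$. The sequence $f_jA^l\Delta$ has polynomial growth, so $f_jA^l\Delta^{\e}=0$ by Lemma~\ref{growth}. Thus $f_jA^l\Delta$ is a polynomial in $l$ of degree at most $d$, and the coefficient of $l^d$ is $\ell_j(\Delta)$. The form $h_i$ satisfies conditions 1 and 2 of the definition of drift, and it does not drift, so $\ell_j(\Delta)=0$. The sum is therefore $O(k^d)$, as claimed.

Choose $\kappa$ with $|f_jT^kx_0-b_j|\leq\kappa\,k^d\rho^k$ for all $k\geq1$. If $y\in\ANT(P)$ lies on the slice, then (\ref{mono}) gives
\[
\frac{f_jA^k(y-x_0)}{k^d\rho^k}\geq-\kappa
\]
for all large $k$. By Lemma~\ref{principal}, $\ell_j(y-x_0)\geq-\kappa$. This is the required bound.

So $H=(H_1,\dots,H_r)$ maps $Z$ into a translate of $\N^r$. Moreover, $H(y)\leq H(y')$ holds exactly when $y'-y\in R$. By Dickson's lemma, every subset of $Z$ contains finitely many points $y_1,\dots,y_t$ such that the subset lies in $\bigcup_i(y_i+R)$. We apply this twice.

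First take the subset $\NT(P)\cap(x_0+V)$. By (\ref{mono}) it is closed under adding integer points of $R$. So it equals $\Z^n\cap\bigcup_i(y_i+R)$, which is a Presburger set. There are finitely many slices, so $\NT(P)$ is Presburger.

Then take $Z$ itself. The points $y_i$ are now $\ANT$ values, so there is $K\geq K_0$ such that they all satisfy the guard at all times $k\geq K$. By (\ref{mono}), so does every point of $Z$. Hence $Z\cap U_K\subseteq\NT(P)$. The finitely many slices cover $\ANT(P)$. Taking the largest $K$ gives $\ANT(P)\cap U_K=\NT(P)$.
\end{proof}

\subsection{Proofs of Section \ref{generation}}

\begin{proof}\textbf{[Theorem \ref{main}]}
By Lemma~\ref{reduction} we may assume that $P$ is reduced. Step 2 is effective by Proposition~\ref{computeV} and Theorem~\ref{slices}. If there is no slice, then $\NT(P)=\ANT(P)=\emptyset$. Step 3 is effective by Theorem~\ref{polyhedral}. Step 4 tests finitely many forms on one point of each slice. By Theorem~\ref{criterion}, the negative answers are correct, and $\NT(P)$ is Presburger whenever Step 5 is reached.

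Each test in Steps 5 and 6 is then decidable, by Proposition~\ref{explicit} and Theorem~\ref{known}(c). Step 5 stops by the last assertion of Theorem~\ref{criterion}. For the $K$ that it finds, every $x\in\ANT(P)\cap U_K$ lies in $U_{K+1}$, and so $Tx\in\ANT(P)\cap U_K$. This set is thus stable under $T$ and contained in the guard. It contains $\NT(P)$, so it equals $\NT(P)$. Step 6 stops by Lemma~\ref{hull}.

The statement about automata follows from Lemma~\ref{hull}, applied to the original program, since recognizable sets are closed under complement.
\end{proof}

\subsection{Proofs of Section \ref{acceleration}}

\begin{proof}\textbf{[Lemma \ref{live}]}
Let $J_0=\{j:f_j|_W=0\}$. Since $AW=W$, a form $f_jA^k$ vanishes on $W$ exactly when $j\in J_0$. The span of a polyhedral cone is cut out by those of its defining inequalities that vanish on it. Applying this to $N_K$ for large $K$ gives
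\[
W=\bigcap_{j\in J_0,\,k\geq0}\Ker(f_jA^k),
\]
where $k<n$ suffices by the Cayley--Hamilton theorem. So it is enough to compute $J_0$. By Farkas' lemma, $j\in J_0$ if and only if there is a finite relation
\begin{equation}\label{relation}
f_j+\sum_{i,\,k\geq0} c_{i,k}\,f_iA^k=0,\qquad c_{i,k}\geq0 .
\end{equation}
In such a relation every term vanishes on $N_K$ for large $K$. So $c_{i,k}>0$ implies $i\in J_0$.

Start with $J=\{1,\dots,m\}$. Let $E$ be the quotient of $\R^n$ by the common kernel of the $f_jA^k$, with $j\in J$ and $k\geq0$. Test whether $A$ has an eigenvector $v\in E$ with a positive eigenvalue and with $f_jv\geq0$ for all $j\in J$. If so, replace $J$ by its proper subset $\{j\in J:f_jv=0\}$, and repeat. Evaluating (\ref{relation}) at $v$ shows that the inclusion $J_0\subseteq J$ is preserved.

When the process stops, consider the cone $N(A,\{f_j:j\in J\})$ in $E$. It is closed, pointed and stable under $A$. If it were nonzero, Brouwer's theorem on a compact section would give an eigenvector in it with a positive eigenvalue. So it is zero. The $f_jA^k$ with $j\in J$ therefore generate the whole dual of $E$ as a cone. This gives a relation (\ref{relation}) for each $j\in J$, and so $J=J_0$.

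Knowing $W$, we find $K_1\geq1$ with $\spn N_{K_1}=W$. If $U_{K_1}$ is nonempty, it consists of the integer points of the sum of a polytope and $N_{K_1}$. Its image in $\R^n/W$ is bounded and lies in a lattice. So it meets finitely many cosets of $W$, and we can list them. Call them candidates.

An integer coset $x+W$ is live if and only if $f_jT^kx\geq b_j$ for all $j\in J_0$ and $k\geq0$. These conditions are necessary because they are constant on the coset. Conversely, suppose that they hold, and let $K\geq K_1$. Take an integer point $w$ in the interior of $N_K$ in $W$. Then $f_jA^kw>0$ for $j\notin J_0$ and $k<K$, so $x+sw\in U_K$ for large $s$.

The image of a live coset is live, since $TU_{K+1}\subseteq U_K$. Every candidate satisfies the guard inequalities with $j\in J_0$. Hence a candidate is live exactly when all its iterated images are candidates, and this is a finite test. The map induced by $T$ on $\R^n/W$ is injective, so it permutes the live cosets. Each of the other candidates misses $U_K$ for large $K$, and such a $K$ is found by search.
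\end{proof}

\begin{proof}\textbf{[Theorem \ref{accel}]}
\emph{Sufficiency.} Take $K$ as in Lemma~\ref{live}. Inputs outside the live cosets run for fewer than $K$ iterations, so their part of $\Reach(P)$ is given by a finite unrolling. If there is no live coset, we are done. Otherwise $A|_W$ has finite order. Choose $p\geq1$ such that $A^p|_W$ is the identity and $T^p$ fixes each live coset. On a live coset, $T^p$ is then the translation by an integer vector $\tau$. For $0\leq r<p$ we get $T^{ps+r}x=T^r(x+s\tau)$. So the relation $y=T^kx$ is Presburger in $(k,x,y)$ for $x$ in this coset. The same holds for the condition $x\in U_k$, by quantifying over the earlier times. This gives a formula for $\Reach(P)$.

\emph{Necessity.} Suppose that $\Reach(P)$ is Presburger and that $\Lambda$ is a live coset. Let $p$ be its least period under $T$. Identify $\Lambda\cap\Z^n$ with $\Z^d$, where $d=\dim W$, and write the restriction of $T^p$ as $Sx=Bx+c'$. The integer matrix $B$ represents $A^p|_W$. With $D_s=U_{ps}\cap\Lambda$, the set
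\[
\Psi=\Reach(P)\cap\Lambda^2=\{(x,S^sx):s\geq0,\ x\in D_s\}
\]
is Presburger. Each $D_s$ contains a translate of $N_K\cap\Z^n$ for large $K$, and $N_K$ spans $W$. So $D_s$ is not covered by finitely many proper affine subspaces of $\R^d$. We show that there are only finitely many matrices $B^s$. Since $B$ is invertible, this will prove that $A|_W$ has finite order.

\emph{Case 1: $S$ has no rational fixed point.} Then $c'$ is not in the image of $\mathrm{Id}-B$. So there is a rational linear form $\psi$ with $\psi B=\psi$ and $\psi(c')=1$. For $y=S^sx$ we have $s=\psi(y)-\psi(x)$. Hence the partial function $(s,x)\mapsto S^sx$, defined for $x\in D_s$, has a Presburger graph. It has finitely many affine pieces. For each $s$, one of these pieces agrees with $S^s$ on an affinely spanning set of points $x$. Its linear part in $x$ is then $B^s$. So there are finitely many $B^s$.

\emph{Case 2: $S$ has a rational fixed point $\xi$.} Write $\Psi$ as a finite union of linear sets. For each $s$, one of them, say $L=a+\N p_1+\dots+\N p_t$, contains $(x,S^sx)$ for an affinely spanning set of points $x$. Let $M$ be the group generated by the $p_i$. Its projection to the first factor has finite index in $\Z^d$.

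We claim that this projection is injective on $M$. Suppose instead that $(0,\eta)\in M$ with $\eta\neq0$. Choose a prime $q$ that divides neither the index nor the denominators of $\xi$, and such that $\eta\not\equiv0\pmod q$. The sets $L$ and $a+M$ have the same image modulo $q$, and this image projects onto $(\Z/q\Z)^d$. So $L$ contains pairs $(x,y)$ and $(x',y')$ with
\[
x\equiv x'\equiv\xi,\qquad y'\equiv y+\eta\pmod q .
\]
But $S$ fixes $\xi$ modulo $q$, so $y\equiv y'\equiv\xi$. This contradiction proves the claim.

The affine hull of $L$ is therefore the graph of one affine map on $\R^d$. This map agrees with $S^s$ on an affinely spanning set, so it is $S^s$. There are finitely many sets $L$, and hence finitely many $B^s$.

\emph{Decidability.} Lemma~\ref{reduction} reduces any program to the case $\det A\neq0$, and Lemma~\ref{live} computes $W$ and the live cosets. The map $A|_W$ has finite order exactly when it is diagonalizable and its eigenvalues are roots of unity, which can be tested. The formula in the proof of sufficiency is computable.
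\end{proof}

\end{document}
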